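\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\Pp}{\mathbf P}
\newcommand{\Z}{\mathbf Z}\newcommand{\Y}{\mathbf Y}\newcommand{\M}{\mathbf M}
\newcommand{\R}{\mathbf R}\newcommand{\Q}{\mathbf Q}\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathbf J}\newcommand{\K}{\mathbf K}\newcommand{\Hh}{\mathbf H}
\newcommand{\W}{\mathbf W}\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\Ph}{\boldsymbol\Phi}\newcommand{\Pj}{\boldsymbol\Pi}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cond}{cond}\DeclareMathOperator{\diag}{diag}
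\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The field of values and a convergence barrier for sine transform preconditioning of non-symmetric finite volume fractional diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-sided sine transform preconditioning of the Crank--Nicolson finite volume scheme, on uniform grids, for three-dimensional conservative fractional diffusion with constant coefficients $k_{i,\pm}$ and orders $2-\delta_i$. The known GMRES bound is independent of the mesh, but it deteriorates with $\kappa_*=\max_i\tan(\delta_i\pi/2)|k_{i,+}-k_{i,-}|/(k_{i,+}+k_{i,-})$. We ask whether this is due to the proof, to the preconditioner, or to the sine transform itself. Let $\Delta t\to0$ with $\Delta t/h_i^{2-\delta_i}\to\infty$. For the natural $\tau$ preconditioner, we prove that the field of values converges to the convex hull of three explicit elliptic caps. When one cap contains the other two, this determines the limiting worst-case GMRES residual at every step up to a factor $3$. We then consider any positive definite sine transform preconditioner that is spectrally equivalent to the natural one with ratio $\chi$. For $\kappa_*\ge4$, the limiting worst-case residual after $k$ steps is at least $\frac12(81\chi\kappa_*)^{-k/\kappa_*}$. So the natural preconditioner needs of the order of $\kappa_*$ steps per digit, and no other member of this class gains more than a factor $\mathcal O(\log(\chi\kappa_*))$.
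\end{abstract}

\begin{keyword}
Finite volume scheme \sep sine transform preconditioner \sep field of values \sep worst-case GMRES \sep lower bounds

\noindent{\it Mathematics Subject Classification:} 65F08, 65F10, 15A60, 15B05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Space-fractional diffusion equations describe transport by long jumps. When jumps to the left and to the right have different intensities, the spatial operator is non-symmetric. We consider the conservative equation
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}-\sum_{i=1}^3\frac{\partial}{\partial x_i}\Big(k_{i,+}\frac{\partial^{1-\delta_i}u}{\partial x_i^{1-\delta_i}}-k_{i,-}\frac{\partial^{1-\delta_i}u}{\partial(-x_i)^{1-\delta_i}}\Big)=F
\end{equation}
in a box, with $u=0$ outside it. The derivatives are of Riemann--Liouville type, $0<\delta_i<1$, and the $k_{i,\pm}$ are positive constants. The departure from symmetry is measured by
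\begin{equation}\label{kappa}
\kappa_i=\frac{|k_{i,+}-k_{i,-}|}{k_{i,+}+k_{i,-}}\tan\frac{\delta_i\pi}2,\qquad \kappa_*=\max_i\kappa_i .
\end{equation}
Each step of the Crank--Nicolson finite volume (CN-FV) scheme \cite{FLW,ZLWF} requires the solution of a system with a dense three-level Toeplitz matrix $\A$.

Preconditioners diagonalized by the discrete sine transform \cite{BD} work well for such systems. Huang et al.\ \cite{HLNS} proved the eigenvalue enclosure $(1/2,3/2)$ for symmetric finite difference matrices, and Lin et al.\ \cite{LHNS} treated non-symmetric ones. Other proposals sample a generating function \cite{BEV}, or first symmetrize the system by reversing the order of the equations \cite{PW,LH}.

The closest work is that of Qu, Lei, Hon and Huang \cite{QLHH} on the CN-FV scheme. They take the natural $\tau$ approximation $\Pp$ of the symmetric part of $\A$. Using an expansion of the generating function in alternating series, they place the field of values of $\Z=\Pp^{-1/2}\A\Pp^{-1/2}$ in the rectangle $\frac12<\re z<\frac32$, $|\im z|\le\frac32\kappa_*$. They deduce the GMRES factor
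\begin{equation}\label{old}
\varrho_0=\big(1-(3+9\kappa_*^2)^{-1}\big)^{1/2}.
\end{equation}
For large $\kappa_*$ this guarantees a digit in $\mathcal O(\kappa_*^2)$ steps. For unrestarted GMRES, the same rectangle and Beckermann's theorem \cite{Beck} give $\mathcal O(\kappa_*)$.

For unequal $k_{i,\pm}$, the tangent in \eqref{kappa} makes these bounds degenerate as $\delta_i\to1$. Is this caused by the proof, by the choice of $\Pp$, or by the sine transform? The generating function suggests that the choice of $\Pp$ is to blame. Dividing it by its modulus, rather than by its real part, puts all its values on a half circle, where polynomial iterations converge at a universal rate. We show that this reasoning fails because of the boundary. There are two main results. Both concern the limit $\Delta t\to0$, $\Delta t/h_i^{2-\delta_i}\to\infty$ with fixed coefficients, which includes the usual choice $\Delta t\asymp h_i$.
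\begin{enumerate}
\item The field of values of $\Z$ converges to the convex hull of three elliptic caps, one for each direction (Theorems \ref{thm:incl} and \ref{thm:limit}). If one direction has both the largest $\delta_i$ and the largest $\kappa_i$, the Green function of its cap gives the exact worst-case GMRES factor. In all cases a closed formula gives the logarithm of the factor to within a factor $3$ (Theorem \ref{thm:rate}).
\item Let $\Q$ be any symmetric positive definite (SPD) matrix diagonalized by the sine transform, with $\cond(\Q^{-1}\Pp)\le\chi$ on all meshes. Its eigenvalues need not come from a generating function. If $\kappa_*\ge4$, then GMRES for $\Q^{-1/2}\A\Q^{-1/2}$ needs, in the worst case and in the limit, at least $\kappa_*\log(1/(2\varepsilon))/\log(81\chi\kappa_*)$ steps to reduce the residual by $\varepsilon$ (Theorem \ref{thm:barrier}). The same holds for MINRES after symmetrization. It fails for general SPD preconditioners (Remark \ref{rem:spd}).
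\end{enumerate}

We know of no earlier lower bound for GMRES on these systems. The negative results of Noutsos, Serra Capizzano and Vassalos \cite{NSV} concern the failure of spectral equivalence in multilevel matrix algebras, whereas here spectral equivalence holds. Several of our tools are classical. That a jump in a symbol adds an arc to the essential spectrum of a Toeplitz-plus-Hankel operator is known from \cite{Power,BS}, and this suggested our test functions. We also use the Fej\'er--Riesz contour argument \cite{Duren}, IMS localization \cite{CFKS}, and weights in the manner of Combes and Thomas \cite{CT}.

Section \ref{sec:2} describes the matrices and proves an inequality for their generating function. Section \ref{sec:3} contains the main results. Section \ref{sec:4} evaluates the bounds in some examples, and Section \ref{sec:5} concludes.

\section{The CN-FV matrices and their generating function}\label{sec:2}

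We first fix one direction and omit its index. Put $\mu=2-\delta$ and $s=\sin(\delta\pi/2)$. With $x_+=\max(x,0)$, the finite volume weights are
\[
q_j=-(j+\tfrac12)_+^\delta+3(j-\tfrac12)_+^\delta-3(j-\tfrac32)_+^\delta+(j-\tfrac52)_+^\delta,\qquad j\in\mathbb Z .
\]
They are third differences, so $|q_j|\le C(1+|j|)^{-1-\mu}$. Throughout, $C$ denotes constants that do not depend on the mesh or the time step. Define the $n\times n$ matrices
\[
\mathbf T_n=[q_{j-l+1}],\qquad \B_n=\frac{k_+\mathbf T_n+k_-\mathbf T_n^\top}{k_++k_-},\qquad \M_n=\tfrac18\operatorname{tridiag}(1,6,1).
\]
The symmetric part of $\B_n$ is $\Hh_n=[t_{|j-l|}]$, where $t_j=(q_{1+j}+q_{1-j})/2$. Its generating function is $f(\theta)=t_0+2\sum_{j\ge1}t_j\cos j\theta$. Let $f_n$ be the partial sum over $j\le n-1$, so that $|f_n-f|\le Cn^{-\mu}$.

Let $\K_n=[-t_{j+l}]$, and let $\K_n^0$ be obtained from it by setting the entries with $j+l\ge n$ to zero. With the exchange matrix $\J_n$, the natural $\tau$ matrix of $\Hh_n$ is \cite{BD,HLNS}
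\begin{equation}\label{tau}
\R_n=\Hh_n+\K_n^0+\J_n\K_n^0\J_n=\mathbf S_n\diag\big(f_n(\theta_j)\big)\mathbf S_n ,
\end{equation}
where $\theta_j=j\pi/(n+1)$ and $[\mathbf S_n]_{jl}=\sqrt{2/(n+1)}\,\sin l\theta_j$. It is SPD \cite[Lemma 3.2]{QLHH}. The matrix $\M_n$ is also diagonalized by $\mathbf S_n$, with eigenvalues $(3+\cos\theta_j)/4\in(\frac12,1)$.

In direction $i$, take $n_i\ge2$ interior nodes with spacing $h_i$, and write $\B_{(i)},\R_{(i)},\M_{(i)}$ for the corresponding matrices. Put $N=n_1n_2n_3$ and
\begin{equation}\label{eta}
\eta_i=\frac{(k_{i,+}+k_{i,-})\Delta t}{2\Gamma(1+\delta_i)h_i^{\mu_i}},\qquad\text{so that}\qquad \eta_in_i^{-\mu_i}\le C\Delta t .
\end{equation}
The CN-FV matrix is
\begin{equation}\label{A}
\begin{aligned}
\A={}&\M_{(3)}\otimes\M_{(2)}\otimes\M_{(1)}+\eta_1\M_{(3)}\otimes\M_{(2)}\otimes\B_{(1)}\\
&+\eta_2\M_{(3)}\otimes\B_{(2)}\otimes\M_{(1)}+\eta_3\B_{(3)}\otimes\M_{(2)}\otimes\M_{(1)} .
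\end{aligned}
\end{equation}
The preconditioner $\Pp$ of \cite{QLHH} is obtained by replacing each $\B_{(i)}$ by $\R_{(i)}$. It is diagonalized by $\mathbf S_N=\mathbf S_{n_3}\otimes\mathbf S_{n_2}\otimes\mathbf S_{n_1}$, and $\Pp\succeq\I/8$.

A \emph{refinement sequence} is a sequence of discretizations of one fixed problem \eqref{pde} in which $\Delta t\to0$ and $\eta_i\to\infty$ for $i=1,2,3$. Then every $n_i$ tends to infinity.

Reversing the numbering in one direction exchanges $k_{i,+}$ and $k_{i,-}$, and fixes every matrix diagonalized by $\mathbf S_N$. We may therefore assume that $k_{i,+}\le k_{i,-}$ for all $i$.

Write $\omega(\theta)=|1-e^{\ii\theta}|$ and $f_0=\Gamma(1+\delta)\cos(\delta\pi/2)$. For $0<\theta<2\pi$ let
\[
L(\theta)=\sum_{l\ge0}(-1)^l(\theta+2\pi l)^{-1-\delta}>0 .
\]
Lerch's transformation formula gives, as in the proof of \cite[Lemma 3.8]{QLHH},
\[
\sum_{j\ge0}q_je^{\ii(j-1)\theta}=\Gamma(1+\delta)\,\omega^3\big[e^{\ii\delta\pi/2}L(\theta)+e^{-\ii\delta\pi/2}L(2\pi-\theta)\big].
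\]
Hence the generating functions $f$ of $\Hh_n$ and $b$ of $\B_n$ satisfy
\begin{equation}\label{symbol}
f=f_0\,\omega^3\big[L(\theta)+L(2\pi-\theta)\big],\qquad b=(1-\ii\kappa\sigma)f,\qquad
\sigma=\frac{L(\theta)-L(2\pi-\theta)}{L(\theta)+L(2\pi-\theta)} .
\end{equation}
The periodic extension of $\sigma$ is odd and continuous off $2\pi\mathbb Z$, and $|\sigma|<1$ there.

\begin{lemma}\label{lem:symbol}
We have $\frac14f_0\omega^\mu\le f\le2f_0\omega^\mu$. As $\theta\to\pm0$, we have $f=f_0|\theta|^\mu(1+\mathcal O(\theta))$ and $\sigma=\pm1+\mathcal O(\theta)$.
\end{lemma}
\begin{proof}
Let $0<\theta\le\pi$. By the bounds for alternating series, $L(\theta)+L(2\pi-\theta)$ lies between $\frac23\theta^{-1-\delta}$ and $2\theta^{-1-\delta}$. Since $2\theta/\pi\le\omega\le\theta$ and $\frac23(2/\pi)^2>\frac14$, the first claim follows. For the second, use $L(\theta)=\theta^{-1-\delta}+\mathcal O(1)$ and $L(2\pi-\theta)=\mathcal O(1)$.
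\end{proof}

The alternating signs in $L$ obstruct the contour argument that we need below. The next lemma removes them: the finite volume generating function dominates that of the piecewise linear Galerkin method.

\begin{lemma}\label{lem:compare}
For $0<\theta<2\pi$ we have $f(\theta)\ge f_0\,\omega^4\sum_{l\in\mathbb Z}|\theta+2\pi l|^{-2-\delta}$.
\end{lemma}
\begin{proof}
Put $\xi_l=\theta+2\pi l$. By \eqref{symbol}, the claim is that
\[
\sum_{l\in\mathbb Z}\Big(\frac{(-1)^l}{\xi_l}-\frac{\omega}{\xi_l^2}\Big)|\xi_l|^{-\delta}\ge0 .
\]
This series converges absolutely, and $|\xi|^{-\delta}=\frac{2s}\pi\int_0^\infty t^{1-\delta}(t^2+\xi^2)^{-1}dt$. It is therefore enough to prove the inequality with $t^2/(t^2+\xi_l^2)$ in place of $|\xi_l|^{-\delta}$, for each $t>0$. Let $E=\omega^2+4\sinh^2(t/2)$. The partial fraction expansions of the cosecant and the cotangent give
\[
\sum_l\frac{(-1)^lt^2}{\xi_l(t^2+\xi_l^2)}=\frac1\omega-\frac{\omega\cosh(t/2)}{E},\qquad
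\sum_l\frac{\omega t^2}{\xi_l^2(t^2+\xi_l^2)}=\frac1\omega-\frac{\omega\sinh t}{tE}.
\]
The first sum is the larger, because $\sinh t\ge t\cosh(t/2)$.
\end{proof}

\begin{lemma}\label{lem:moment}
For $j\ge2$ we have $\displaystyle -t_j=\frac{sf_0}{\pi}\int_0^\infty e^{-jt}\big(2\sinh\tfrac t2\big)^3t^{-1-\delta}\,dt$.
\end{lemma}
\begin{proof}
Here $t_j=q_{j+1}/2$, and all four arguments in $q_{j+1}$ are positive. Insert $x^\delta=\frac{\delta}{\Gamma(1-\delta)}\int_0^\infty(1-e^{-xt})t^{-1-\delta}dt$. The reflection formula gives $\delta/\Gamma(1-\delta)=2sf_0/\pi$.
\end{proof}

\section{Field of values and convergence behavior}\label{sec:3}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathcal W(\Z)=\{\mathbf x^*\Z\mathbf x:\mathbf x\in\mathbb C^N,\ \|\mathbf x\|=1\}$ for the field of values. Define the \emph{cap}
\begin{equation}\label{cap}
\D(\delta,\kappa)=\Big\{X+\ii\kappa Y:\ X,Y\in\mathbb R,\ \sqrt{Y^2+(1-X)^2/s^2}\le X\le1\Big\}.
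\end{equation}
It is compact, convex and symmetric about the real axis. It contains $1$, and it increases with $\delta$ and with $\kappa$. Its boundary consists of the chord $1+\ii\kappa[-1,1]$ and the elliptic arc
\begin{equation}\label{arc}
\frac{\cosh t+\ii\kappa\sinh t}{\cosh t+s},\qquad t\in\mathbb R .
\end{equation}
Its leftmost point is $1/(1+s)>1/2$. For $\kappa=0$ it is the segment $[1/(1+s),1]$. We put
\[
\D_i=\D(\delta_i,\kappa_i),\qquad \D=\D_1\cup\D_2\cup\D_3,\qquad \mathcal C=\operatorname{conv}\D .
\]

\subsection{One direction and one boundary}

Let $\mathcal P$ be the space of finite sums $U(\theta)=\sum_{j\ge1}u_je^{\ii j\theta}$. We write $\mathbf u$ for the coefficient vector of $U$, padded with zeros when necessary. For periodic functions put $\|U\|_{(r)}^2=\frac1{2\pi}\int_{-\pi}^\pi\omega^{2r}|U|^2d\theta$ and
\begin{gather*}
\mathsf b(U,V)=\frac1{2\pi}\int_{-\pi}^\pi bU\overline V\,d\theta,\qquad
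\mathsf h(U,V)=\frac1{2\pi}\int_{-\pi}^\pi fU\overline V\,d\theta,\\
\mathsf k(U,V)=-\frac1{2\pi}\int_{-\pi}^\pi f(\theta)U(-\theta)\overline{V(\theta)}\,d\theta,\qquad \mathsf p=\mathsf h+\mathsf k .
\end{gather*}
These forms are bounded in $\|\cdot\|_{(\mu/2)}$. On elements of $\mathcal P$ of degree at most $n$, the forms $\mathsf b,\mathsf h,\mathsf k$ have the matrices $\B_n,\Hh_n,\K_n$. Since $f$ is even,
\begin{equation}\label{pform}
\mathsf p(U,U)=\frac1{2\pi}\int_0^\pi f\,|U(\theta)-U(-\theta)|^2d\theta .
\end{equation}

The first lemma says that the Hankel correction and the skew-symmetric part cannot both be large on the same vector.

\begin{lemma}\label{lem:half}
If $0\ne U\in\mathcal P$, then $\mathsf k(U,U)\ge0$ and $\mathsf b(U,U)/\mathsf p(U,U)\in\D(\delta,\kappa)$.
\end{lemma}
\begin{proof}
Let $F(z)=\sum u_je^{-jz}$. By Lemma \ref{lem:moment},
\[
k:=\mathsf k(U,U)=\frac{sf_0}\pi\int_0^\infty\big(2\sinh\tfrac t2\big)^3t^{-1-\delta}|F(t)|^2dt\ge0 .
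\]
For $\re z\ge0$ put $G(z)=(2\sinh\frac z2)^4z^{-2-\delta}F(z)\overline{F(\bar z)}$. Since $2\sinh(t/2)\ge t$, we have $k\le\frac{sf_0}\pi\int_0^\infty G(t)\,dt$.

The function $z^{2+\delta}G(z)$ is a polynomial in $e^{-z}$, so $G(z)=\mathcal O(|z|^{-2-\delta})$ at infinity. Also $G(z)\to0$ as $z\to0$. By Cauchy's theorem, the path of integration can be turned onto either half of the imaginary axis. Averaging the two results gives $\int_0^\infty G\,dt\le\frac12\int_{\mathbb R}|G(\ii\xi)|\,d\xi$. We periodize this integral and apply Lemma \ref{lem:compare}:
\[
k\le\frac s{2\pi}\int_{-\pi}^\pi f\,|U(\theta)||U(-\theta)|\,d\theta
=\frac s{2\pi}\int_{-\pi}^\pi(1+\sigma)f\,|U(\theta)||U(-\theta)|\,d\theta .
\]
The equality holds because $\sigma$ is odd. Put $h=\mathsf h(U,U)>0$ and $y=\frac1{2\pi}\int_{-\pi}^\pi\sigma f|U|^2d\theta$. The Cauchy--Schwarz inequality with the weight $(1+\sigma)f$ gives
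\[
k^2\le s^2(h+y)(h-y).
\]
The quotient in the statement equals $X+\ii\kappa Y$ with $X=h/(h+k)$ and $Y=-y/(h+k)$. So $0<X\le1$, and the last inequality reads $(1-X)^2\le s^2(X^2-Y^2)$.
\end{proof}

Sharpness and the barrier both come from one family of test functions. For $a\in\mathbb C$ with $0<\re a\le\frac12$, define
\begin{equation}\label{Ua}
\nu=\frac{\mu+1}2-a,\qquad U_a(\theta)=e^{\ii\theta}(1-e^{\ii\theta})^{-\nu},\qquad m(a)=\frac{\cos\pi a-\kappa\sin\pi a}{\cos\pi a+s}.
\end{equation}
Powers take their principal values. The denominator of $m(a)$ has real part at least $s$.

\begin{lemma}\label{lem:power}
The function $U_a$ is a limit in $\|\cdot\|_{(\mu/2)}$ of elements of $\mathcal P$, which may be taken with real coefficients if $a$ is real. Moreover,
\[
|\mathsf b(U_a,V)-m(a)\,\mathsf p(U_a,V)|\le C\|V\|_{(1)}\qquad(V\in\mathcal P),
\]
where $C$ is uniform for $a$ in bounded subsets of the strip.
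\end{lemma}
\begin{proof}
For $0<r<1$ the function $e^{\ii\theta}(1-re^{\ii\theta})^{-\nu}$ is a uniform limit of elements of $\mathcal P$. We have $|1-re^{\ii\theta}|\ge\omega/2$, $\re\nu>0$ and $\mu-2\re\nu>-1$. Dominated convergence as $r\uparrow1$ proves the first claim.

For $0<\pm\theta\le\pi$ we have $U_a=|\theta|^{-\nu}e^{\pm\ii\pi\nu/2}(1+\mathcal O(\theta))$. Let $z=m(a)$. Since $\re(\mu-\nu)\ge(\mu-1)/2>0$, Lemma \ref{lem:symbol} gives
\[
R(\theta):=bU_a-zf\,\big(U_a(\theta)-U_a(-\theta)\big)=f_0c_\pm|\theta|^{\mu-\nu}+\mathcal O(\theta),
\]
where $c_\pm=(1\mp\ii\kappa)e^{\pm\ii\pi\nu/2}\mp2\ii z\sin(\pi\nu/2)$. Using $\sin(\pi\mu/2)=s$ and $\pi(\nu-\mu/2)=\pi/2-\pi a$, we find
\[
c_+e^{-\ii\pi(\mu-\nu)/2}-c_-e^{\ii\pi(\mu-\nu)/2}=2\ii\big[\cos\pi a-\kappa\sin\pi a-z(\cos\pi a+s)\big]=0 .
\]
Thus $c_\pm=c\,e^{\pm\ii\pi(\mu-\nu)/2}$ for a single constant $c$, and
\[
R(\theta)=f_0c\,(1-e^{-\ii\theta})^{\mu-\nu}+\mathcal O(\theta).
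\]
The first term has no Fourier coefficients of positive index, so it is orthogonal to $V$. The second contributes at most $C\|V\|_{(1)}$ to $\frac1{2\pi}\int R\overline V\,d\theta$. All the constants are uniform for bounded $a$.
\end{proof}

\begin{lemma}\label{lem:quasi}
For every $z\in\partial\D(\delta,\kappa)$ and $\varepsilon>0$, there is $U\in\mathcal P$ with $\mathsf p(U,U)=1$ and
\[
|\mathsf b(U,V)-z\,\mathsf p(U,V)|\le\varepsilon\|V\|_{(\mu/2)}\qquad(V\in\mathcal P).
\]
\end{lemma}
\begin{proof}
If $\mathsf p(U,U)=1$, then $|\mathsf p(U,V)|\le C\|V\|_{(\mu/2)}$. Hence the set of $z$ with the stated property is closed.

For the point \eqref{arc}, take $a=\alpha-\ii t/\pi$ and let $\alpha\downarrow0$. Then $m(a)$ tends to that point. Since $\frac12<\re\nu<\frac32$, the number $|\sin(\pi\nu/2)|$ stays away from zero. So the integrand of \eqref{pform} for $U_a$ is at least $c\,\theta^{2\alpha-1}$ on a fixed interval $(0,\theta')$, with $c>0$ independent of $\alpha$. Therefore $\mathsf p(U_a,U_a)\to\infty$. Normalize $U_a$ and apply both parts of Lemma \ref{lem:power}, noting that $\|V\|_{(1)}\le2\|V\|_{(\mu/2)}$.

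Now let $z=1+\ii\kappa y$ with $|y|<1$. By Lemma \ref{lem:symbol} and continuity, there is $\theta_0\in(0,2\pi)$ with $b(\theta_0)=zf(\theta_0)$. Take $U=l^{-1/2}\sum_{j=l+1}^{2l}e^{\ii j(\theta-\theta_0)}$ and let $l\to\infty$. Then $\mathsf k(U,U)\le Cl^{-\mu}$. Fej\'er's theorem gives $\mathsf h(U,U)\to f(\theta_0)>0$ and $\int f^{-1}|b-zf|^2|U|^2d\theta\to0$. Apply the Cauchy--Schwarz inequality to $\int(b-zf)U\overline V\,d\theta$ and to the nonnegative form $\mathsf k$, and normalize.
\end{proof}

\subsection{The field of values in three dimensions}

Let $\mathcal C_\varepsilon$ denote the closed $\varepsilon$-neighborhood of $\mathcal C$.

\begin{theorem}\label{thm:incl}
There is a constant $C_0$, depending only on the box and on the $\delta_i$ and $k_{i,\pm}$, such that $\mathcal W(\Z)\subset\mathcal C_{C_0\Delta t}$ for all $n_1,n_2,n_3\ge2$ and all $\Delta t>0$.
\end{theorem}
\begin{proof}
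We separate the two ends of each interval. Let $\mathbf E=\diag(\cos(\theta_j/2))$ and $\mathbf F=\J_n\mathbf E\J_n=\diag(\sin(\theta_j/2))$, and put
\[
\widetilde\B_n=\mathbf E\B_n\mathbf E+\mathbf F\B_n\mathbf F,\qquad
\widetilde\R_n=\mathbf E(\Hh_n+\K_n)\mathbf E+\mathbf F(\Hh_n+\J_n\K_n\J_n)\mathbf F .
\]
Apply Lemma \ref{lem:half} to $\mathbf E\mathbf u$ and to $\J_n\mathbf F\mathbf u$. Since $\J_n\B_n\J_n=\B_n^\top$ and the cap is convex and invariant under conjugation, we obtain
\begin{equation}\label{loc}
\mathbf u^*\widetilde\B_n\mathbf u/\mathbf u^*\widetilde\R_n\mathbf u\in\D(\delta,\kappa)\qquad(\mathbf u\ne0).
\end{equation}

The $(j,l)$ entry of $\B_n-\widetilde\B_n$ is that of $\B_n$ times $1-\cos((\theta_j-\theta_l)/2)$. It is therefore $\mathcal O(n^{-2}(1+|j-l|)^{1-\mu})$. The same holds with $\Hh_n$ in place of $\B_n$. The $(j,l)$ entry of $\K_n^0-\mathbf E\K_n\mathbf E$ is $\mathcal O(n^{-2}(j+l)^{1-\mu})$, both for $j+l<n$ and for $j+l\ge n$. As $\mu<2$, all absolute row and column sums are $\mathcal O(n^{-\mu})$. By \eqref{tau},
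\[
\|\B_n-\widetilde\B_n\|+\|\R_n-\widetilde\R_n\|\le Cn^{-\mu}.
\]

Build $\widetilde\A$ and $\widetilde\Pp$ from these matrices as in \eqref{A}. By \eqref{eta}, $\|\A-\widetilde\A\|+\|\Pp-\widetilde\Pp\|\le C\Delta t$. Let $\mathbf x\ne0$. In each Kronecker term, absorb the square roots of the mass matrices into $\mathbf x$ and apply \eqref{loc} along each grid line. This shows that $z=\mathbf x^*\widetilde\A\mathbf x/\mathbf x^*\widetilde\Pp\mathbf x$ is a convex combination of $1$ and points of $\D$. Hence $z\in\mathcal C$. Finally, $\Pp\succeq\I/8$ gives
\[
\Big|\frac{\mathbf x^*\A\mathbf x}{\mathbf x^*\Pp\mathbf x}-z\Big|
\le8\big(\|\A-\widetilde\A\|+|z|\,\|\Pp-\widetilde\Pp\|\big)\le C_0\Delta t .\qedhere
\]
\end{proof}

For the reverse inclusion, we transfer the test functions to three dimensions. Consider a refinement sequence and fix a direction $i$. We omit its index, and we write Kronecker products as if $i=1$. Let $\A'$ and $\Pp'$ be $\A$ and $\Pp$ without their $\eta_i$ terms. The preceding proof applies to this pair as well. The norm of a matrix is at most twice its numerical radius, so
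\begin{equation}\label{rest}
\|\Z\|,\ \|\Pp'^{-1/2}\A'\Pp'^{-1/2}\|\le2\sqrt{1+\kappa_*^2}+o(1).
\end{equation}
Since $\re z>1/2$ on $\mathcal C$, Theorem \ref{thm:incl} also gives $\|\Z^{-1}\|\le2$ for small $\Delta t$.

Let $\Om=\mathbf S_n\diag(\omega(\theta_j))\mathbf S_n$, the square root of $\operatorname{tridiag}(-1,2,-1)$. We use the same letter for its action in direction $i$ on $\mathbb C^N$. Since $\Pp\succeq\frac18\I+\frac\eta4\R_{(i)}$, Lemma \ref{lem:symbol} and \eqref{eta} show that, for small $\Delta t$,
\begin{equation}\label{Plow}
\Pp\succeq\tfrac1{16}f_0\eta\,\Om^\mu .
\end{equation}
We also use Jensen's operator inequality \cite{Hansen}: for $0<r\le1$, the compression of the $r$th power of a nonnegative operator is at most the $r$th power of its compression. For multiplication by $\omega^2$ it gives (compare \cite{Wsz})
\begin{equation}\label{jensen}
\|V\|_{(r)}\le\|\Om^r\mathbf v\|\qquad(V\in\mathcal P,\ \deg V\le n,\ 0<r\le1).
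\end{equation}

For a fixed integer $l\ge1$, let $\boldsymbol\psi_l$ be the Kronecker product of the $l$th columns of the sine matrices in the other two directions. For $U\in\mathcal P$ put
\[
\mathbf x_{i,l}(U)=\eta^{-1/2}\Pp^{1/2}(\boldsymbol\psi_l\otimes\mathbf u).
\]
This map is linear, and it sends real coefficients to real vectors. If $l\ne l'$, the ranges of $\mathbf x_{i,l}$ and $\mathbf x_{i',l'}$ are orthogonal, because they use different sine modes in a direction other than $i$ and $i'$.

\begin{lemma}\label{lem:transfer}
Fix $l$ and $U\in\mathcal P$, and let $\mathbf x=\mathbf x_{i,l}(U)$. Along a refinement sequence the following hold.
\begin{description}
\item[(i)] For every bounded piecewise continuous real function $\phi$ on $[0,2]$,
\[
\|\phi(\Om)\mathbf x\|^2\to\frac1{2\pi}\int_0^\pi\phi(\omega)^2f\,|U(\theta)-U(-\theta)|^2d\theta .
\]
In particular, $\|\mathbf x\|^2\to\mathsf p(U,U)$.
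\item[(ii)] Suppose that $|\mathsf b(U,V)-z\,\mathsf p(U,V)|\le\varepsilon\|V\|_{(\mu/2)}+C_1\|V\|_{(1)}$ for all $V\in\mathcal P$. Then, uniformly in $\mathbf y\in\mathbb C^N$,
\[
|\mathbf y^*(\Z-z\I)\mathbf x|\le4f_0^{-1/2}\big(\varepsilon\|\mathbf y\|+C_1\|\Om^{\delta/2}\mathbf y\|\big)+o(1)\|\mathbf y\| .
\]
\end{description}
\end{lemma}
\begin{proof}
The vector $\boldsymbol\psi_l$ is an eigenvector of the product of the two transverse mass matrices, with an eigenvalue $\lambda\le1$ that tends to $1$. The $l$th eigenvalue of $\R_{(j)}$ is $\mathcal O(n_j^{-\mu_j})$. By \eqref{eta},
\begin{equation}\label{trans}
\Pp'(\boldsymbol\psi_l\otimes\mathbf u)=\lambda'\,\boldsymbol\psi_l\otimes\M_n\mathbf u
\end{equation}
with a bounded scalar $\lambda'$ that does not depend on $\mathbf u$. So the sine coefficients of $\mathbf x$ in the transverse mode $\boldsymbol\psi_l$ have squared moduli
\[
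\big(\lambda f_n(\theta_j)+\mathcal O(\eta^{-1})\big)\frac{|U(\theta_j)-U(-\theta_j)|^2}{2(n+1)},
\]
and all the others vanish. Part (i) is now the convergence of a Riemann sum.

For (ii), put $\mathbf w=\Pp^{-1/2}\mathbf y$ and $\mathbf v=\lambda\eta^{1/2}(\boldsymbol\psi_l^\top\otimes\I)\mathbf w\in\mathbb C^n$. Then
\[
\mathbf y^*(\Z-z\I)\mathbf x=\eta^{-1/2}\mathbf w^*(\A'-z\Pp')(\boldsymbol\psi_l\otimes\mathbf u)+\mathbf v^*(\B_n-z\R_n)\mathbf u .
\]
The first term is $\mathcal O(\eta^{-1/2})\|\mathbf y\|$ by \eqref{rest}, \eqref{trans} and $\Pp'\preceq\Pp$.

In the first $\deg U$ columns, the entries of $\R_n-\Hh_n-\K_n$ are $\mathcal O(n^{-1-\mu})$. Also $\|\mathbf v\|\le(8\eta)^{1/2}\|\mathbf y\|$ and $\eta^{1/2}n^{-\mu}\to0$. Hence the second term is $\mathsf b(U,V)-z\,\mathsf p(U,V)+o(1)\|\mathbf y\|$, where $V$ has the coefficients $\mathbf v$. By \eqref{jensen} and \eqref{Plow},
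\[
\|V\|_{(r)}\le\eta^{1/2}\|\Om^r\Pp^{-1/2}\mathbf y\|\le4f_0^{-1/2}\|\Om^{r-\mu/2}\mathbf y\| .
\]
Take $r=\mu/2$ and $r=1$.
\end{proof}

\begin{theorem}\label{thm:limit}
Along every refinement sequence, $\mathcal W(\Z)$ converges to $\mathcal C$ in the Hausdorff distance.
\end{theorem}
\begin{proof}
Let $z\in\partial\D_i$ and $\varepsilon>0$. Lemmas \ref{lem:quasi} and \ref{lem:transfer} give vectors with $\|\mathbf x\|\to1$ and $\limsup\|(\Z-z\I)\mathbf x\|\le C\varepsilon$. Hence the distance from $z$ to $\mathcal W(\Z)$ tends to zero. Since $\mathcal W(\Z)$ is convex, the same holds for every $z\in\mathcal C$, and it holds uniformly by compactness. Theorem \ref{thm:incl} gives the opposite inclusion.
\end{proof}

\subsection{Convergence of GMRES with the natural preconditioner}

For a real nonsingular matrix $\Y$, the worst-case relative residual of unrestarted GMRES after $k$ steps is
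\[
\Psi_k(\Y)=\max_{\mathbf r\in\mathbb R^N,\ \|\mathbf r\|=1}\ \min_{\deg p\le k,\ p(0)=1}\|p(\Y)\mathbf r\| .
\]
The minimum is the same over real and over complex polynomials, because taking real parts of the coefficients does not increase the norm. Lower bounds for $\Psi_k$ also apply to restarted GMRES. We need a standard fact about the roots of the residual polynomial.

\begin{lemma}\label{lem:roots}
For every $\mathbf r$, some minimizer has the form $p(z)=\prod_{j=1}^k(1-\alpha_jz)$ with $|\alpha_j|\le\|\Y^{-1}\|$.
\end{lemma}
\begin{proof}
Take a complex minimizer of least degree, and write $p(z)=(1-\alpha z)\tilde p(z)$ with $\alpha\ne0$. Then $\mathbf w=\tilde p(\Y)\mathbf r\ne0$, and $\alpha$ minimizes $\|\mathbf w-\alpha\Y\mathbf w\|$. Hence $|\alpha|\le\|\mathbf w\|/\|\Y\mathbf w\|\le\|\Y^{-1}\|$. Missing factors are supplied by $\alpha_j=0$.
\end{proof}

Let $E$ be a compact connected set with more than one point, with connected complement, and with $0\notin E$. Put $\varrho(E)=1/|\varphi(0)|$, where $\varphi$ maps the exterior of $E$ conformally onto the exterior of the unit disk and fixes $\infty$. Thus $-\log\varrho(E)$ is the value of the Green function of $E$ at $0$, and $\varrho(E)$ increases with $E$. We use two published results.
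\begin{itemize}
\item The Bernstein--Walsh inequality \cite{Ransford}: if $\deg p\le k$ and $p(0)=1$, then $\max_E|p|\ge\varrho(E)^k$.
\item Beckermann's theorem \cite{Beck}: if $E$ is convex and contains $\mathcal W(\Y)$, then $\Psi_k(\Y)\le(2+\varrho(E))\varrho(E)^k$.
\end{itemize}
Finally, put
\begin{equation}\label{rhostar}
s_*=\max_i\sin\frac{\delta_i\pi}2,\qquad d=\frac{s_*}{1+s_*}<\frac12,\qquad
\varrho_*=\frac{d+\kappa_*}{1+\sqrt{1-d^2+\kappa_*^2}} .
\end{equation}

\begin{theorem}\label{thm:rate}
Along every refinement sequence, and for every $k\ge1$,
\begin{equation}\label{rate}
\varrho(\D)^k\le\liminf\Psi_k(\Z)\le\limsup\Psi_k(\Z)\le3\varrho(\mathcal C)^k .
\end{equation}
If one direction has both the largest $\delta_i$ and the largest $\kappa_i$, then $\D=\mathcal C$. In all cases,
\begin{equation}\label{explicit}
\varrho_*^3\le\varrho_-:=\max\Big\{\frac{\sqrt{1+s_*}-1}{\sqrt{1+s_*}+1},\ \frac{\kappa_*}{1+\sqrt{1+\kappa_*^2}}\Big\}\le\varrho(\D)\le\varrho(\mathcal C)\le\varrho_* .
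\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bound.} If $C_0\Delta t\le\frac12$, Theorem \ref{thm:incl} and Beckermann's theorem give $\Psi_k(\Z)\le3\varrho(\mathcal C_{C_0\Delta t})^k$ for all $k$. By Carath\'eodory's kernel theorem, $\varrho(\mathcal C_\varepsilon)\to\varrho(\mathcal C)$ as $\varepsilon\to0$.

\emph{Lower bound.} We adapt the argument for normal matrices in \cite{GG}. Let $F$ be a finite subset of $\bigcup_i\partial\D_i$. By the minimax theorem there are weights $w_z\ge0$ with sum $1$ such that
\[
\min_p\sum_{z\in F}w_z|p(z)|^2=\min_p\max_F|p|^2=:e_F^2 ,
\]
where $\deg p\le k$ and $p(0)=1$. For each $z\in F$, choose $i$ with $z\in\partial\D_i$, and take $U_z$ from Lemma \ref{lem:quasi}. Choose positive integers $l_z,l_z'$, all distinct, and put $\mathbf x_z=\mathbf x_{i,l_z}(U_z)$ and $\mathbf x_z'=\mathbf x_{i,l_z'}(U_z)$. Consider the real vector
\[
\mathbf r=\sum_{z\in F}\sqrt{w_z}\,(\re\mathbf x_z+\im\mathbf x_z').
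\]
The form $\mathsf p$ has a real symmetric matrix. So Lemma \ref{lem:transfer}(i) gives
\[
\|\re(\alpha\mathbf x_z)\|^2+\|\im(\alpha\mathbf x_z')\|^2\to|\alpha|^2,
\]
uniformly for bounded $\alpha\in\mathbb C$. By orthogonality, $\|\mathbf r\|\to1$.

Lemma \ref{lem:roots} and $\|\Z^{-1}\|\le2$ provide a real minimizer $p$ for $\mathbf r$ with uniformly bounded coefficients. By \eqref{rest} and Lemma \ref{lem:transfer}(ii),
\[
p(\Z)\mathbf r=\sum_{z\in F}\sqrt{w_z}\,\big(\re(p(z)\mathbf x_z)+\im(p(z)\mathbf x_z')\big)+\mathcal O(\varepsilon)+o(1).
\]
The summands are orthogonal, so $\liminf\Psi_k(\Z)\ge e_F-\mathcal O(\varepsilon)$. Let $\varepsilon\to0$, and then let $F$ become dense. By the maximum principle, $e_F\to\min_p\max_{\D}|p|$. The set $\D$ is star-shaped about $1$, so the Bernstein--Walsh inequality applies and proves \eqref{rate}. The claim that $\D=\mathcal C$ follows from the monotonicity of the caps.

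\emph{Explicit bounds.} Every $\D_i$ lies in the cap with parameters $s_*$ and $\kappa_*$. In that cap write $1-X=td$, with $0\le t\le1$. Then
\[
Y^2\le X^2-\frac{(1-X)^2}{s_*^2}=(1-t)\Big(1+t\,\frac{1-s_*}{1+s_*}\Big)\le1-t^2 .
\]
So $\mathcal C$ lies in the ellipse with center $1$ and semi-axes $d$ and $\kappa_*$. By the Joukowski map, its factor is $e^{-g}$, where
\[
d\cosh g+\kappa_*\sinh g=1,\qquad g>0 .
\]
Solving gives $e^{-g}=\varrho_*$.

The set $\D$ contains the segments $[1-d,1]$ and $1+\ii\kappa_*[-1,1]$. Their factors are the two numbers that define $\varrho_-$. Write them as $e^{-g_1}$ and $e^{-g_2}$, where $d(1+\cosh g_1)=2$ and $\kappa_*\sinh g_2=1$, with $g_2=\infty$ if $\kappa_*=0$.

Suppose that both $g_1$ and $g_2$ exceed $3g$. Then $\kappa_*\sinh g<\frac13$, so $d\cosh g>\frac23$ and $\cosh g>\frac43$. But then
\[
d\cosh g<\frac{2\cosh g}{\cosh3g}=\frac2{4\cosh^2g-3}<\frac23,
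\]
a contradiction. Hence $\varrho_-\ge\varrho_*^3$.
\end{proof}

\begin{remark}\label{rem:count}
For $\kappa_*>0$ we have $\varrho_-\ge e^{-1/\kappa_*}$ and $\varrho_*\le1-1/(2\kappa_*+2)$. In the limit, the worst-case number of steps for a tolerance $\varepsilon\in(0,1)$ therefore lies between $\kappa_*\log(1/\varepsilon)$ and $\lceil(2\kappa_*+2)\log(3/\varepsilon)\rceil$.
\end{remark}

\subsection{A barrier for other sine transform preconditioners}

We now consider matrices of the form
\begin{equation}\label{class}
\Y=\Ph_1\Z\Ph_2,\qquad \cond(\Ph_1)\cond(\Ph_2)\le\chi ,
\end{equation}
where $\Ph_1$ and $\Ph_2$ are real, nonsingular and diagonalized by $\mathbf S_N$. The constant $\chi$ is the same on all meshes. Otherwise the eigenvalues of $\Ph_1$ and $\Ph_2$ are arbitrary.

If $\Q$ is SPD and diagonalized by $\mathbf S_N$, and $\cond(\Q^{-1}\Pp)\le\chi$, then $\Q^{-1/2}\A\Q^{-1/2}$ has this form. So does the symmetrized matrix $\Q^{-1/2}\J_N\A\Q^{-1/2}$ used with MINRES, because $\mathbf S_N\J_N\mathbf S_N$ is diagonal with entries $\pm1$.

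The proof uses the zero of $m(a)$ near $a=1/(\pi\kappa)$. It yields a vector whose low-frequency part decays very slowly and is almost annihilated by $\Z$. Multipliers in the sine basis cannot move information between frequencies. The next lemma shows that $\Z$ moves it only at a limited speed.

\begin{lemma}\label{lem:weight}
Let $\kappa_*\ge4$, choose a direction with $\kappa_i=\kappa_*$, and put $\W=\Om^{-\delta/2}$ in that direction. Then $\|\W\Z\W^{-1}\|\le40\kappa_*$ on all sufficiently late meshes of a refinement sequence.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:symbol}, $|b|\le2f_0\sqrt{1+\kappa_*^2}\,\omega\cdot\omega^{1-\delta}$. The Cauchy--Schwarz inequality and \eqref{jensen} give
\[
\|\Om^{-1}\B_n\Om^{\delta-1}\|\le2f_0\sqrt{1+\kappa_*^2}.
\]
By \eqref{Plow}, $\eta\|\Om^{\mu/2}\Pp^{-1/2}\|^2\le16/f_0$. Since $\mu/2+\delta/2=1$ and $\mu/2-\delta/2=1-\delta$, the $\eta_i$ term of $\A$ contributes at most $32\sqrt{1+\kappa_*^2}$ to the norm.

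The remaining part $\Pp^{-1/2}\A'\Pp^{-1/2}$ commutes with $\Om$. Its norm is at most $2\sqrt{1+\kappa_*^2}+o(1)$, by \eqref{rest} and $\Pp'\preceq\Pp$. Finally, $34\sqrt{1+\kappa_*^2}<40\kappa_*$.
\end{proof}

\begin{theorem}\label{thm:barrier}
Let $\kappa_*\ge4$. On each mesh of a refinement sequence, let $\Y$ be any matrix of the form \eqref{class}. Then, for every $k\ge1$,
\[
\liminf\Psi_k(\Y)\ge\tfrac12\,(81\chi\kappa_*)^{-k/\kappa_*}.
\]
\end{theorem}
\begin{proof}
We work in the direction of Lemma \ref{lem:weight}, so that $\kappa=\kappa_*$. Scaling $\Y$ does not change $\Psi_k$. We may therefore assume that $\|\Ph_1^{-1}\|=\|\Ph_2^{-1}\|=1$. On late meshes we then have
\[
\|\Ph_1\|\|\Ph_2\|\le\chi,\qquad\|\Y^{-1}\|\le2,\qquad\|\W\Y\W^{-1}\|\le\Lambda:=40\chi\kappa .
\]

\emph{Step 1: parameters.} Let $a=\pi^{-1}\arctan(1/\kappa)$, so that $m(a)=0$ and $a\le1/(\pi\kappa)$. From $\kappa\le\tan(\delta\pi/2)$ we get $\delta/2\ge\frac12-a$. Hence
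\begin{equation}\label{vartheta}
0<\vartheta:=\frac a{\delta/2-a}\le\frac1{\pi\kappa/2-2}<\frac1\kappa\le\frac14 .
\end{equation}
Define $\ell>1$ by $\ell^{\delta/2-a}=(1+2\Lambda)^k$. Let $\Pj_j$ be the spectral projector of $\Om$ for the interval $(0,\ell^{-j}]$. It commutes with $\Ph_1$, $\Ph_2$ and $\W$.

\emph{Step 2: an almost null vector.} Approximate $U_a$ by elements $U\in\mathcal P$ with real coefficients. By Lemma \ref{lem:power}, they satisfy the hypothesis of Lemma \ref{lem:transfer}(ii) with $z=0$, a fixed $C_1$, and $\varepsilon\to0$. Let the approximation improve slowly enough along the refinement sequence. This diagonal argument gives real vectors $\mathbf x$ such that
\begin{equation}\label{null}
|\mathbf y^*\Z\mathbf x|\le C\|\W^{-1}\mathbf y\|+o(1)\|\mathbf y\|\qquad(\mathbf y\in\mathbb C^N),
\end{equation}
and such that, for every $j$, the limits
\[
\xi_j=\lim\|\Pj_j\mathbf x\|,\qquad\zeta_j=\lim\|\W(\I-\Pj_j)\mathbf x\|
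\]
are given by Lemma \ref{lem:transfer}(i) with $U_a$ in place of $U$.

As $\theta\downarrow0$, the density $\frac1{2\pi}f|U_a(\theta)-U_a(-\theta)|^2$ is asymptotic to $2ac^2\theta^{2a-1}$ for some $c>0$. Integrating, we find that as $j\to\infty$,
\begin{equation}\label{tails}
\xi_j\sim c\,\ell^{-ja},\qquad\zeta_j\sim c\sqrt\vartheta\,\ell^{j(\delta/2-a)} .
\end{equation}

\emph{Step 3: what $k$ steps leave behind.} Take the initial residual $\mathbf r_j=\Ph_2^{-1}\Pj_j\mathbf x$. Let $p(z)=1-zq(z)$ be its minimizer from Lemma \ref{lem:roots}. Then $q(z)=\sum_{l=1}^k\alpha_l\prod_{l'<l}(1-\alpha_{l'}z)$ with $|\alpha_l|\le2$. So $\|q(\Y)\|$ is bounded, and
\begin{equation}\label{qbound}
\|\W q(\Y)\W^{-1}\|\le\sum_{l=1}^k2(1+2\Lambda)^{l-1}\le\frac{\ell^{\delta/2-a}}\Lambda .
\end{equation}
Since $\Y\mathbf r_j=\Ph_1\Z\mathbf x-\Ph_1\Z(\I-\Pj_j)\mathbf x$, we have
\begin{equation}\label{split}
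\Pj_{j+1}p(\Y)\mathbf r_j=\mathbf r_{j+1}-\Pj_{j+1}q(\Y)\Ph_1\Z\mathbf x+\Pj_{j+1}q(\Y)\Ph_1\Z(\I-\Pj_j)\mathbf x .
\end{equation}
We estimate the three terms on the right, using $\|\Pj_{j+1}\W^{-1}\|\le\ell^{-(j+1)\delta/2}$.
\begin{itemize}
\item The first has norm at least $(\xi_{j+1}-o(1))/\|\Ph_2\|$.
\item For the second, apply \eqref{null} with $\mathbf y=\Ph_1^*q(\Y)^*\Pj_{j+1}\mathbf y'$ and $\|\mathbf y'\|=1$. By \eqref{qbound}, its norm is at most $C\ell^{-(j+1)\delta/2}+o(1)$, where $C$ does not depend on $j$.
\item For the third, insert $\W^{-1}\W$ between the factors. By \eqref{qbound}, Lemma \ref{lem:weight} and $\|\Ph_1\|\le\chi/\|\Ph_2\|$, its norm is at most
\[
\ell^{-(j+1)\delta/2}\,\ell^{\delta/2-a}\,(\zeta_j+o(1))/\|\Ph_2\| .
\]
\end{itemize}
Along the refinement sequence, the upper limit of the sum of the last two norms divided by the first is therefore at most
\[
\frac{\ell^{-(j+1)\delta/2}\big(C\chi+\ell^{\delta/2-a}\zeta_j\big)}{\xi_{j+1}} .
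\]
By \eqref{tails} and \eqref{vartheta}, this tends to $\sqrt\vartheta<\frac12$ as $j\to\infty$. So there is $j_0$ such that, for each fixed $j\ge j_0$ and all sufficiently late meshes,
\begin{equation}\label{step}
\Psi_k(\Y)\ge\frac{\|p(\Y)\mathbf r_j\|}{\|\mathbf r_j\|}\ge\frac{\|\mathbf r_{j+1}\|}{2\|\mathbf r_j\|}.
\end{equation}

\emph{Step 4: averaging over scales.} Multiply \eqref{step} over $j=j_0,\dots,j_0+J-1$. Since $\chi^{-1}\|\Pj_j\mathbf x\|\le\|\mathbf r_j\|\le\|\Pj_j\mathbf x\|$, this gives
\[
\liminf\Psi_k(\Y)\ge\frac12\Big(\frac{\xi_{j_0+J}}{\chi\,\xi_{j_0}}\Big)^{1/J}.
\]
As $J\to\infty$, the right side tends to $\frac12\ell^{-a}=\frac12(1+2\Lambda)^{-\vartheta k}$. The theorem follows from $1+2\Lambda\le81\chi\kappa$ and $\vartheta<1/\kappa$.
\end{proof}

\begin{remark}\label{rem:spd}
The hypothesis on the sine transform cannot be dropped. Let $\Hh$ be the symmetric part of $\A$, and write $\A=\Hh^{1/2}(\I+\boldsymbol\Sigma)\Hh^{1/2}$ with $\boldsymbol\Sigma$ skew-symmetric. By \eqref{symbol}, $\|\boldsymbol\Sigma\|\le\kappa_*$. Following the classical congruence of such a matrix to a unitary one \cite{DJ}, put
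\[
\Q=\Hh^{1/2}(\I-\boldsymbol\Sigma^2)^{1/2}\Hh^{1/2}.
\]
This matrix is SPD. By \cite[Lemma 3.7]{QLHH}, the extreme eigenvalues of $\Q^{-1}\Pp$ have ratio at most $3\sqrt{1+\kappa_*^2}$. The matrix $\Q^{-1/2}\A\Q^{-1/2}$ is orthogonally similar to $(\I+\boldsymbol\Sigma)(\I-\boldsymbol\Sigma^2)^{-1/2}$, which is orthogonal and has its eigenvalues in the right half-plane. On that half of the unit circle,
\[
|1-\tfrac23z+\tfrac12z^2|^2=\tfrac{25}{36}-2\re z\,(1-\re z)\le\tfrac{25}{36}.
\]
Hence $\Psi_{2k}(\Q^{-1/2}\A\Q^{-1/2})\le(5/6)^k$, whatever the value of $\kappa_*$. We do not claim that this $\Q$ can be applied cheaply.
\end{remark}

\section{Numerical values of the bounds}\label{sec:4}

Table \ref{tab} evaluates \eqref{old}, \eqref{rhostar} and \eqref{explicit}. Its entries are rounded values of these formulas, not results of GMRES runs.

The first three rows use the coefficients of the non-symmetric three-dimensional experiment in \cite{QLHH}, namely $(k_{i,+},k_{i,-})=(19,21)$, $(21,23)$ and $(23,25)$. The last row uses the ratio $1:9$ in every direction. In all four rows the third cap contains the other two. So the exact factor is $\varrho(\D_3)$, and it lies between $\varrho_-$ and $\varrho_*$.

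\begin{table}[ht]
\centering
\caption{Bounds for the limiting worst-case GMRES factor of $\Z$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$(\delta_1,\delta_2,\delta_3)$ & $\kappa_*$ & lower bound $\varrho_-$ & upper bound $\varrho_*$ & $\varrho_0$ from \cite{QLHH}\\
\midrule
$(0.1,0.2,0.3)$ & 0.021 & 0.093 & 0.171 & 0.817\\
$(0.4,0.5,0.6)$ & 0.057 & 0.147 & 0.266 & 0.818\\
$(0.7,0.8,0.9)$ & 0.263 & 0.170 & 0.399 & 0.851\\
$(0.7,0.8,0.9)$ & 5.051 & 0.821 & 0.906 & 0.998\\
\bottomrule
\end{tabular}
\end{table}

The first three problems are nearly symmetric, and their factors are far smaller than $\varrho_0$. This agrees with the small iteration counts reported in \cite{QLHH}. The last row has the same orders as the third, but its lower bound shows that the worst-case convergence is much slower.

\section{Conclusions}\label{sec:5}

Along refinement sequences, the field of values of the naturally preconditioned CN-FV matrix converges to the convex hull of three elliptic caps. The chord of each cap comes from the generating function, and the arc comes from the boundary. For large $\kappa_*$, the worst-case GMRES count is proportional to $\kappa_*$. Within the class \eqref{class}, no choice of sine transform preconditioner reduces it by more than a factor $\mathcal O(\log(\chi\kappa_*))$.

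The lower bounds are limits for fixed coefficients and a fixed number of steps, and we have not estimated how fine the mesh must be before they are observed. They concern two-sided preconditioning; one-sided variants minimize other norms and can behave differently \cite{MS}. We leave open the exact factor when no cap contains the other two, and whether the logarithm in the barrier can be removed.

\begin{thebibliography}{99}
\bibitem{BEV} N. Barakitis, S.-E. Ekstr\"om, P. Vassalos, Preconditioners for fractional diffusion equations based on the spectral symbol, arXiv:1912.13304.
\bibitem{Beck} B. Beckermann, Image num\'erique, GMRES et polyn\^omes de Faber, C. R. Math. Acad. Sci. Paris 340 (2005) 855--860.
\bibitem{BD} D. Bini, F. Di Benedetto, A new preconditioner for the parallel solution of positive definite Toeplitz systems, Proc. 2nd ACM Symposium on Parallel Algorithms and Architectures, 1990.
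\bibitem{BS} A. B\"ottcher, B. Silbermann, Analysis of Toeplitz Operators, 2nd ed., Springer, 2006.
\bibitem{CT} J.-M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973).
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, Schr\"odinger Operators, Springer, 1987.
\bibitem{DJ} C. R. DePrima, C. R. Johnson, The range of $A^{-1}A^*$ in $GL(n,\mathbb C)$, Linear Algebra Appl. 9 (1974).
\bibitem{Duren} P. L. Duren, Theory of $H^p$ Spaces, Academic Press, 1970.
\bibitem{FLW} H. Fu, H. Liu, H. Wang, A finite volume method for two-dimensional Riemann--Liouville space-fractional diffusion equation and its efficient implementation, J. Comput. Phys. 388 (2019).
\bibitem{GG} A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994).
\bibitem{Hansen} F. Hansen, An operator inequality, Math. Ann. 246 (1980).
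\bibitem{HLNS} X. Huang, X.-L. Lin, M. K. Ng, H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, Numer. Math. Theory Methods Appl. 15 (2022); arXiv:2102.01371.
\bibitem{LH} C. Li, S. Hon, Multilevel Tau preconditioners for symmetrized multilevel Toeplitz systems with applications to solving space fractional diffusion equations, SIAM J. Matrix Anal. Appl. 46 (2025).
\bibitem{LHNS} X.-L. Lin, X. Huang, M. K. Ng, H.-W. Sun, A $\tau$-preconditioner for a non-symmetric linear system arising from multi-dimensional Riemann--Liouville fractional diffusion equation, Numer. Algorithms 92 (2023).
\bibitem{MS} P. Matalon, N. Spillane, Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES, arXiv:2506.17193.
\bibitem{NSV} D. Noutsos, S. Serra Capizzano, P. Vassalos, Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate, Theoret. Comput. Sci. 315 (2004).
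\bibitem{PW} J. Pestana, A. J. Wathen, A preconditioned MINRES method for nonsymmetric Toeplitz matrices, SIAM J. Matrix Anal. Appl. 36 (2015).
\bibitem{Power} S. C. Power, $C^*$-algebras generated by Hankel operators and Toeplitz operators, J. Funct. Anal. 31 (1979).
\bibitem{QLHH} W. Qu, S.-L. Lei, S. Y. Hon, Y.-Y. Huang, Optimal preconditioning techniques for finite volume approximation of three-dimensional conservative space-fractional diffusion equations, arXiv preprint, November 2025.
\bibitem{Ransford} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
\bibitem{Wsz} J. Wszo{\l}a, Eigenvalues of Hermitian Toeplitz matrices with Fisher--Hartwig symbols, arXiv:2610.01498.
\bibitem{ZLWF} X. Zheng, H. Liu, H. Wang, H. Fu, An efficient finite volume method for nonlinear distributed-order space-fractional diffusion equations in three space dimensions, J. Sci. Comput. 80 (2019).
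\end{thebibliography}
\end{document}
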